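# A Convergence Threshold for the ε-Best Response Algorithm in the Binary-Preference Capacitated Selfish Replication Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long selfish players take to settle in the binary-preference capacitated selfish replication (CSR) game on an undirected network with $n$ players and diameter $D$. In the ε-best response algorithm of Etesami and Başar, a player changes her resource only if this multiplies the distance to the nearest other copy of what she stores by at least $\epsilon>1$. The known bound on the number of steps, $\mathcal O(n^{2+\log_\epsilon D})$, is quasi-polynomial for every fixed $\epsilon$. We show that the worst-case behavior changes at $\epsilon=2$. For $\epsilon>2$, every run has fewer than $nD^{\theta}$ steps, where $\epsilon^\theta=2^\theta+1$. For $\epsilon>4$, every run has at most $n\log_{\epsilon/4}D$ steps. For each fixed $1<\epsilon<2$ and all large $D\le\sqrt n$, we construct a game on an unweighted network and an initial allocation from which every run takes $n^{\Omega(\log D)}$ steps, however the players are selected. The case $\epsilon=2$ remains open.

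## I. Introduction

Content delivery networks and peer-to-peer systems keep copies of their resources at many sites, so that each user finds what she needs nearby. When the sites act independently, the placement is the outcome of a sequence of selfish updates. The usefulness of such a process depends both on the quality of its outcome and on the number of updates needed to reach it.

Selfish replication without capacity constraints was modeled as a game by Chun et al. [1]. Gopalakrishnan et al. [2] studied the capacitated game. They showed, using a lexicographic potential, that pure Nash equilibria exist when the network is undirected and preferences are binary. If all players want all resources equally, a best response is to store the resource whose nearest other copy is farthest away. Ko and Rubenstein [3] had earlier proposed this rule as a distributed coloring protocol and proved that it stabilizes.

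The lexicographic potential gives only an exponential bound on the number of updates. Etesami and Başar [4] (see also [5]) therefore allowed a player to update only when her *radius*, the distance to the nearest other holder of her resource, grows by a factor of at least $\epsilon$. They proved that this ε-best response algorithm stops after $\mathcal O(n^{2+\log_\epsilon D})$ steps at a $(2\epsilon+1)$-approximation of the optimal allocation. Etesami [6] later gave a polynomial-time greedy 3-approximation. That algorithm builds its own allocation, so it does not tell us how long selfish players take from a given one. To our knowledge, the bound of [4] has not been improved, and no superpolynomial lower bound was known. Approximate dynamics in congestion games have been shown to be fast [7] or exponentially slow [8], depending on the class of games, but those results do not cover the present setting.

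In this paper we ask whether the quasi-polynomial running time is real. The answer depends on which side of $2$ the parameter lies.

- **For fixed $\epsilon>2$, the algorithm is polynomial** on every network, from every initial allocation, and for every order of play. For $\epsilon=e$, the value chosen in [4], the bound drops from $\mathcal O(n^{2+\ln D})$ to $nD^{1.19}$. For fixed $\epsilon>4$ it is $\mathcal O(n\log D)$.
- **For fixed $1<\epsilon<2$, the bound of [4] is tight** up to a constant factor in the exponent, for all large $D\le\sqrt n$. All runs from our initial allocations are long, so no rule for selecting players or breaking ties can help. These games use a number of resources that grows with $n$.

The value $2$ comes from the triangle inequality. One player who acquires a resource can reduce the radii of many other holders to some value $x$. These holders are then within distance $2x$ of each other, so at most one of them acquired the resource with a radius above $2x$. A gain by a factor below $2$ can thus be cancelled for many players by a single update, while a gain by a factor above $2$ cannot.

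Section II recalls the game and the existing bound. Section III proves the upper bounds, and Section IV proves the lower bound. Section V lists the questions that remain.

**Notations:** We write $[n]=\{1,\dots,n\}$, and $\mathbb Z_q$ for the integers modulo $q$. The graph distance between nodes $u$ and $v$ is $d(u,v)$. We let $d(u,S)=\min_{v\in S}d(u,v)$ and $B(v,x)=\{u: d(u,v)\le x\}$.

## II. Problem Formulation and Existing Results

### A. CSR Game Model

We use the model of [4]. The players are the nodes of a connected, undirected, unweighted graph $\mathcal G=([n],\mathcal E)$ of diameter $D\geq 1$. An allocation profile $P$ assigns to each player $u$ one resource $P_u$ from a finite set $O$. Let $S_o$ be the set of holders of resource $o$. With the convention $d(u,\emptyset)=D+1$, the cost and the radius of player $u$ are
$$C_u(P)=\sum_{o\in O\setminus\{P_u\}}d(u,S_o),\qquad r_u(P)=\min\big\{D,\ d(u,S_{P_u}\setminus\{u\})\big\}.$$
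An optimal allocation minimizes $\sum_u C_u(P)$.

**Remark 1.** The sum $C_u(P)+d(u,S_{P_u}\setminus\{u\})$ does not depend on $P_u$. Hence a best response maximizes the radius of the player who makes it.

### B. The ε-Best Response Algorithm

**Definition 1.** A *move* is a change of resource by one player. Its *old radius* and *new radius* are the radii of that player just before and just after it. For $\epsilon>1$, it is an *ε-move* if the new radius is at least $\epsilon$ times the old radius.

***ε-Best Response Algorithm*** [4]: Start from any profile. While some player has an ε-move, select any such player and let her play a best response.

By Remark 1, every step is an ε-move, and the algorithm stops exactly when no ε-move exists. Let $T_\epsilon(n,D)$ be the largest number of steps in a run, over all games with at most $n$ players and diameter at most $D$.

**Theorem 1** ([4, Theorem 4]). *For $\epsilon>1$, the ε-best response algorithm stops after $\mathcal O(n^2D^{\log_\epsilon n})=\mathcal O(n^{2+\log_\epsilon D})$ steps. The total cost of its final profile is at most $2\epsilon+1$ times the optimum.*

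## III. Polynomial Convergence for ε > 2

The bounds in this section hold for all sequences of ε-moves, whether or not the moves are best responses.

Fix a finite sequence of ε-moves. Let $M(x)$ be the number of its moves with old radius at most $x$, and let $A(x)$ be the number with new radius at most $x$. Then
$$A(x)\le M(x/\epsilon),\qquad M(x)=0\ \text{ for }x<1. \tag{1}$$
Every old radius is at most $D/\epsilon$, so the sequence has length $M(D/\epsilon)$. In particular, every old radius is less than $D$, and is therefore the distance to an actual holder of the same resource.

For $0<x\le y$, let $\kappa(x,y)$ be the largest size of a set of nodes that lies in some ball $B(v,x)$ and whose pairwise distances all exceed $y$.

**Lemma 1.** *For $0<x\le y$, we have $M(x)\le n+A(y)+\kappa(x,y)\,A(x)$.*

*Proof.* Consider a move with old radius at most $x$, in which player $u$ gives up resource $o$. There are three cases.

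- It is the first move of $u$. There are at most $n$ such moves.
- The previous move of $u$ had new radius at most $y$. Distinct moves have distinct previous moves, so there are at most $A(y)$ such moves.
- The previous move of $u$, by which she acquired $o$, had new radius greater than $y$.

In the third case, when $u$ gives up $o$, some $v\ne u$ with $d(u,v)\le x$ holds $o$. Since $x\le y$, player $v$ did not hold $o$ when $u$ acquired it. Hence $v$ acquired $o$ by a move $\mu$ made between these two moves of $u$. Player $u$ held $o$ at that time, so $\mu$ has new radius at most $x$. We charge the move of $u$ to $\mu$.

Now fix a move $\mu$, in which $v$ acquires $o$. Every move charged to $\mu$ is the first move of its player after $\mu$, so these moves belong to distinct players. All these players lie in $B(v,x)$ and hold $o$ at the time of $\mu$. Each of them last acquired $o$ with a new radius greater than $y$. Among any two of them, the later one acquired $o$ while the earlier one held it, so their distance exceeds $y$.

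Thus at most $\kappa(x,y)$ moves are charged to $\mu$, and there are at most $A(x)$ choices of $\mu$. ∎

**Theorem 2.** *Let $\epsilon>2$, and let $\theta$ be the positive solution of $\epsilon^\theta=2^\theta+1$. In every CSR game, every sequence of ε-moves has length at most $n(D^\theta-1)$.*

*Proof.* The solution exists and is unique because $(2/\epsilon)^\theta+\epsilon^{-\theta}$ decreases from $2$ to $0$ on $[0,\infty)$.

By the triangle inequality, $\kappa(x,2x)=1$. Put $F(x)=M(x)+n$. Lemma 1 with $y=2x$, together with (1), gives
$$F(x)\le F(2x/\epsilon)+F(x/\epsilon). \tag{2}$$

We show by induction on $j\geq 0$ that $F(x)\le n(\epsilon x)^\theta$ whenever $1/\epsilon\le x<(\epsilon/2)^j$. For $j=0$ we have $F(x)=n$, and the claim holds. If $1\le x<(\epsilon/2)^{j+1}$, both arguments on the right of (2) lie in $[1/\epsilon,(\epsilon/2)^j)$. Hence
$$F(x)\le n(2x)^\theta+nx^\theta=n(\epsilon x)^\theta .$$
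Taking $x=D/\epsilon$ completes the proof. ∎

Since $e^{1.19}>2^{1.19}+1$ and $3=2+1$, Theorems 1 and 2 give the following.

**Corollary 1.** *From any initial profile and with any order of play, the ε-best response algorithm reaches a $(2\epsilon+1)$-approximation of the optimal allocation in fewer than $nD^{1.19}$ steps if $\epsilon=e$, and in fewer than $nD$ steps if $\epsilon=3$.*

For larger $\epsilon$, the dependence on $D$ becomes logarithmic. We show this with a potential built from packings of disjoint balls. Such packings are a standard tool for online Steiner trees [9], and a related amortization of edge swaps in that problem appears in [10].

**Theorem 3.** *Let $\epsilon>4$. In every CSR game, every sequence of ε-moves has length at most $n\ln D/\ln(\epsilon/4)$.*

*Proof.* For a set $S$ of nodes and $R>0$, let $\pi_R(S)$ be the maximum of $\sum_{s\in S'}y_s$ over all $S'\subseteq S$ and all numbers $y_s\in[0,R]$ such that
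$$y_s+y_t\le d(s,t)\qquad\text{for all distinct }s,t\in S'.$$
We bound the effect of deleting a node and of adding one.

*Deletion.* Suppose $u,v\in S$ are distinct and $d(u,v)=r$. Then
$$\pi_R(S\setminus\{u\})\ge\pi_R(S)-\min\{R,r\}. \tag{3}$$
To see this, take an optimal solution for $S$. If $u\notin S'$, keep the solution. If $u\in S'$ and $y_u\le r$, drop $u$. If $y_u>r$, then $r<R$ and $v\notin S'$, and we replace $u$ by $v$ with $y_v=y_u-r$. The result is feasible by the triangle inequality.

*Addition.* Suppose $u\notin S$ and $d(u,s)\ge g$ for all $s\in S$. Then
$$\pi_R(S\cup\{u\})\ge\pi_R(S)+\min\{R,\max\{g-R,0\}\}. \tag{4}$$
For $R<g$, add $u$ to an optimal solution with $y_u=\min\{R,g-R\}$. For $R\ge g$, keep the solution unchanged.

Now define
$$\Psi(P)=\sum_{o\in O}\int_1^D\pi_R(S_o)\,\frac{dR}{R^2}.$$
Since $0\le\pi_R(S)\le R|S|$, we have $0\le\Psi\le n\ln D$. An ε-move with old radius $r$ and new radius $g$ satisfies $1\le r<g/4$ and $g\le D$. By (3) and (4), it increases $\Psi$ by at least
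$$\int_1^{g/2}\frac{dR}{R}+\int_{g/2}^{g}\frac{g-R}{R^2}\,dR-\int_1^r\frac{dR}{R}-\int_r^\infty\frac{r}{R^2}\,dR=\ln\frac{g}{4r}\ge\ln\frac{\epsilon}{4}.$$
The bound follows. ∎

Lemma 1 also gives polynomial convergence for every fixed $\epsilon>1$ on networks of bounded dimension.

**Theorem 4.** *Let $\epsilon>1$ and $\kappa=\max_{x>0}\kappa(x,x)$. Every sequence of ε-moves has length less than $nD^{\log_\epsilon(1+\kappa)}$. For an $s$-dimensional rectangular grid, $\kappa\le3^s$.*

*Proof.* Since $\kappa\ge1$, Lemma 1 with $y=x$ gives $F(x)\le(1+\kappa)F(x/\epsilon)$ for $F=M+n$. Induction as in Theorem 2 yields $F(x)\le n(\epsilon x)^{\log_\epsilon(1+\kappa)}$ for $x\ge1/\epsilon$, and we take $x=D/\epsilon$.

In a grid, $d$ is the $\ell_1$ distance. Given nodes of $B(v,x)$ at pairwise distances greater than $x$, the $\ell_1$ balls of radius $x/2$ around them in $\mathbb R^s$ are disjoint and lie in a ball of radius $3x/2$. Comparing volumes gives $\kappa\le3^s$. ∎

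## IV. Quasi-Polynomial Lower Bound for ε < 2

In this section we build a network that behaves like a train of gears. It has levels $0,1,\dots,L$. The players of each level can only rotate through a common set of resources, one player at a time. Each level drives the next by reducing the radii of its players. It is also held back by the next level, which must make $N$ moves for each of its own.

### A. The Network

Fix $1<\epsilon<2$ and choose $\lambda\in(\epsilon,2)$. Since $\sum_{i\ge1}\lambda^{-i}>1$, there is an integer $J\ge1$ with
$$\lambda^{-1}+\lambda^{-2}+\dots+\lambda^{-(J+1)}\ge1. \tag{5}$$
Let $b=\lceil1/(\epsilon-1)\rceil\geq 2$. Choose an integer $g_0\ge\max\{2b+4,\ 3/(\lambda-\epsilon)\}$ and put $g_{\ell+1}=\lceil\epsilon g_\ell\rceil$. Then
$$g_\ell<g_{\ell+1}<\epsilon g_\ell+1\le\lambda(g_\ell-1)<2(g_\ell-1). \tag{6}$$
These choices depend only on $\epsilon$. Given integers $N\ge2$ and $L\ge1$, set
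$$Q=3N^J+1,\qquad p=(N+1)Q-1 .$$
Both $N$ and $p$ are coprime to $Q$.

The *main players* are the pairs $(\ell,x)$ with $0\le\ell\le L$ and $x\in\mathbb Z_p$. We call $\ell$ the *level*. A *link* of length $t$ is a path of $t$ edges whose interior nodes are new. We join the main players by three kinds of links.

| Link | Endpoints | Range | Length |
|---|---|---|---|
| ring | $(\ell,x)$ and $(\ell,x+i)$ | $N+1\le i\le p-N-1$ | $g_\ell-1$ |
| drive | $(\ell,x)$ and $(\ell+1,Nx+j)$ | $\ell<L$, $\ 1\le j\le N$ | $g_\ell$ |
| brake | $(\ell,x)$ and $(\ell+1,Nx+j)$ | $\ell<L$, $\ j=N+1$ | $g_\ell-1$ |

Each pair is joined at most once. The ring links of a level form a subdivided circular clique, a graph familiar from circular coloring [11]. We use the following terms.

- Drive and brake links are *cross links*, and $j$ is their *index*.
- The lower end of a drive link is a *driver* of the upper end.
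- The upper end of a brake link is the *brake* of the lower end.
- An *ancestor* of $w$ is a main player reached from $w$ by descending at least one and at most $J$ cross links.

Next we add a path $z_0,z_1,\dots,z_{b+1}$, called the *stem*. Each main player of level $\ell$ is joined to $z_0$ by a new path of length $g_\ell-b-2$, called a *spoke*.

Finally we add leaves and specify the resources.

- Each stem node holds a resource that no other node holds.
- For each interior node $s$ of a link or a spoke, we attach a leaf to $z_b$. This leaf and $s$ hold a resource that no third node holds.
- There are $Q$ *working resources*, identified with $\mathbb Z_Q$. For each of them we attach to $z_{b+1}$ a leaf that holds it.

Every node is a player and may choose any resource. We call the nodes other than the main players *auxiliary*. We will show that they never move.

**Lemma 2.** *Let $w$ be a main player of level $\ell$, and let $u\neq w$ be another main player.*

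*(a) The leaves at $z_{b+1}$ are at distance exactly $g_\ell$ from $w$. The stem nodes and the leaves at $z_b$ are within distance $g_\ell-1$ of $w$.*

*(b) If $d(w,u)<g_\ell$, then $u$ is a ring neighbor of $w$, the brake of $w$, or an ancestor of $w$.*

*(c) Suppose $\ell\ge1$ and no ring or brake link joins $u$ to $w$. Then $d(w,u)\ge g_{\ell-1}$, with equality if and only if $u$ is a driver of $w$.*

*Proof.* By (6), a link descending from level $t+1$ to level $t$ has length at least
$$g_t-1\ge g_{t+1}-g_t+1. \tag{7}$$

(a) A path from $w$ to $z_0$ consists of links followed by a spoke, say at level $t$. By (7), its length is at least $(g_\ell-g_t)+(g_t-b-2)$. Thus $d(w,z_0)=g_\ell-b-2$, and (a) follows.

(b) A path from $w$ to $u$ through $z_0$ has length at least $(g_\ell-b-2)+(g_0-b-2)\ge g_\ell$. Hence a path shorter than $g_\ell$ is a sequence of links. Note that a link which leaves a player of level $t$ without descending has length at least $g_t-1$.

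If the first link does not descend, it must be the only link and must have length $g_\ell-1$. Then $u$ is a ring neighbor or the brake of $w$.

If the path descends to a level $t<\ell$ and then takes a link that does not descend, then by (7) its length is at least $(g_\ell-g_t+1)+(g_t-1)=g_\ell$. This is excluded.

It remains to consider paths that only descend. By (6), the $i$th link has length at least $g_{\ell-i}-1\ge\lambda^{-i}g_\ell$. By (5) there are at most $J$ links, so $u$ is an ancestor of $w$.

(c) As in (b), a path from $w$ to $u$ of length at most $g_{\ell-1}$ is a sequence of links. Its first link has length at least $g_{\ell-1}-1$, and every link has length at least $2$. So the path is a single link, which by assumption is a drive link. A drive link at $w$ has length $g_{\ell-1}$ if it descends and $g_\ell$ if it ascends. ∎

### B. States and Moves

Let $m=(m_0,\dots,m_L)$ be an integer vector with $m_0=0$. The entry $m_\ell$ will count the moves made at level $\ell$. For a main player $w=(\ell,x)$ and a working resource $c\in\mathbb Z_Q$, define the *age*
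$$a(w,c)=\big(Qx+m_\ell-pN^\ell c\big)\bmod pQ\ \in\{0,1,\dots,pQ-1\}.$$

For fixed $w$, the $Q$ ages run through one residue class modulo $p$, because $N$ is coprime to $Q$. Exactly one of them is therefore less than $p$. Let $P(m)$ be the profile in which each main player holds the working resource of age less than $p$, and the auxiliary players hold the resources specified above.

Since $p$ is coprime to $Q$, each level has exactly one player whose ages are congruent to $-1$ modulo $p$. We call her the *leader* of the level. Her own resource has age $p-1$. We call the resource of age $pQ-1$ her *next resource*. Increasing $m_\ell$ by one has a single effect on $P(m)$: the leader of level $\ell$ switches to her next resource.

For $0\le\ell<L$, put
$$\delta_\ell=m_{\ell+1}-Nm_\ell .$$
We call $m$ *admissible* if $-1\le\delta_\ell\le p-1$ for all such $\ell$. The vector $m=0$ is admissible.

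If a cross link of index $j$ joins $u$ at level $\ell$ to $w$ at level $\ell+1$, the definition of age gives
$$a(w,c)\equiv N\,a(u,c)+Qj+\delta_\ell\pmod{pQ}. \tag{8}$$

**Example 1.** Take $N=2$, $J=1$ and $L=2$, so that $Q=7$ and $p=20$. In $P(0)$, the leader of level 1 is $(1,17)$. She holds resource 6, and so does her driver $(0,18)$. Her next resource is 3, but her brake $(2,17)$ still holds it. That player is the leader of level 2, and shares resource 3 with her own driver $(1,18)$. Level 2 therefore moves first, which releases level 1.

**Lemma 3.** *Let $m$ be admissible, let $w$ be a main player of level $\ell$, and let $c$ be a working resource. The following hold in $P(m)$.*

*(a) Some ring neighbor of $w$ holds $c$ if and only if $p+1\le a(w,c)\le pQ-2$.*

*(b) If an ancestor $u$ of $w$ holds $c$, then $Q-1\le a(w,c)\le pQ-2$. If moreover $u$ is joined to $w$ by a cross link of index $j$, then $a(w,c)=N\,a(u,c)+Qj+\delta_{\ell-1}$.*

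*(c) The two ends of a ring link or of a brake link hold different resources.*

*Proof.* (a) Write $a=a(w,c)$. The ages of $c$ at the ring neighbors of $w$ are the residues modulo $pQ$ of the numbers $a+Qi$ with $N+1\le i\le p-N-1$. These numbers increase from $a+p+1$ to $a+pQ-p-1$ in steps of $Q\le p$, and they lie strictly between $p$ and $2pQ$.

Hence a ring neighbor holds $c$ exactly when one of these numbers lies in $[pQ,\,pQ+p-1]$. This happens exactly when $a+p+1\le pQ+p-1$ and $a+pQ-p-1\ge pQ$, which is the stated condition.

(b) Let $u=u_0,u_1,\dots,u_h=w$ be an ascending sequence of players joined by cross links, with $1\le h\le J$. Put $\alpha_0=a(u,c)<p$. Obtain $\alpha_{t+1}$ from $\alpha_t$ by evaluating the right side of (8) for the link from $u_t$ to $u_{t+1}$, without reducing modulo $pQ$. Then $\alpha_t\equiv a(u_t,c)\pmod{pQ}$.

By admissibility, each added term $Qj+\delta$ lies in $[Q-1,\,2p]$. Induction on $t$, using $N\ge2$, gives
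$$Q-1\le\alpha_t\le3pN^t-2p\le pQ-2\qquad(1\le t\le h).$$
So $\alpha_t=a(u_t,c)$, which proves both statements.

(c) For ring links this follows from (a). If the lower end of a brake link holds $c$, then by (b) the age of $c$ at the upper end is at least $Q(N+1)-1=p$. ∎

The next lemma controls the moves of all players.

**Lemma 4.** *Let $m$ be admissible.*

*(a) Every ε-move in $P(m)$ is the switch of the leader of some level $\ell\ge1$ to her next resource. The vector obtained by increasing this $m_\ell$ by one is admissible.*

*(b) Let $1\le\ell\le L$. Suppose that $\delta_{\ell-1}\le N-1$, and that either $\ell=L$ or $\delta_\ell\ge N-1$. Then the leader of level $\ell$ has an ε-move.*

*Proof.* Every resource is held by a stem node or by a leaf. We use this repeatedly to bound new radii.

*Step 1: auxiliary players have no ε-move.* A stem node has radius $D$, which cannot increase. A leaf has radius at least $b+2$, and every resource is held within distance $b+2$ of it.

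An interior node of a link or spoke, at distance $t\ge1$ from $z_0$, has radius $t+b+1$. Every resource is held within distance $t+b+2$ of it. By the choice of $b$, we have $t+b+2<\epsilon(t+b+1)$.

*Step 2: a criterion for main players.* Let $w$ be a main player of level $\ell$. By Lemma 2(a), any move of $w$ has new radius at most $g_\ell$. Equality holds exactly when she takes a working resource that no other main player holds at distance less than $g_\ell$. We call such a resource *free* for $w$.

If $\ell=0$, Lemmas 2(b) and 3(c) show that $w$ already has radius $g_0$. So she has no ε-move.

If $\ell\ge1$, we call $w$ *pushed* when one of her drivers holds the same resource as she does. By Lemmas 2(c) and 3(c), her radius is $g_{\ell-1}$ if she is pushed, and at least $g_{\ell-1}+1$ otherwise. Recall that $g_\ell=\lceil\epsilon g_{\ell-1}\rceil<\epsilon(g_{\ell-1}+1)$. Therefore a switch of $w$ to $c$ is an ε-move if and only if $w$ is pushed and $c$ is free for $w$.

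*Step 3: only a leader can move, and only to her next resource.* Suppose the switch of $w$ to $c$ is an ε-move. Neither $w$ nor any ring neighbor holds $c$. By Lemma 3(a), $a(w,c)\in\{p,\ pQ-1\}$.

If $a(w,c)=p$, then the resource held by $w$ has age $0$. By Lemma 3(b) no driver holds it, so $w$ is not pushed, a contradiction. Hence $a(w,c)=pQ-1$, as claimed.

*Step 4: when the next resource is free.* Let $w$ be the leader of level $\ell\ge1$, and let $c$ be her next resource. By Lemma 3(a) and (b), no ring neighbor and no ancestor holds $c$. By Lemma 2(b), $c$ is therefore free if and only if it is not held by the brake of $w$. If $\ell=L$ there is no brake.

If $\ell<L$, then by (8) the age of $c$ at the brake is congruent to $p+1-N+\delta_\ell$. This number lies in $[p-N,\,2p]$, so it equals the age. It is less than $p$ exactly when $\delta_\ell\le N-2$. Thus
$$c\text{ is free}\iff \ell=L\ \text{ or }\ \delta_\ell\ge N-1. \tag{9}$$

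*Step 5: admissibility is preserved.* Suppose the leader of level $\ell$ makes an ε-move. She is pushed and her resource has age $p-1$, so Lemma 3(b) gives $p-1\ge Q+\delta_{\ell-1}$. The move increases $\delta_{\ell-1}$ by one, to at most $p-Q$. If $\ell<L$, it also decreases $\delta_\ell$ by $N$, and by (9) the result is at least $-1$. No other $\delta$ changes. This proves (a).

*Step 6: proof of (b).* By (9), it suffices to show that the leader $w=(\ell,y)$ is pushed. Let $c$ now denote the resource she holds, so that $a(w,c)=p-1$.

The ages of $c$ at the players of level $\ell-1$ run through a whole residue class modulo $Q$. Hence some $u=(\ell-1,x)$ has $a(u,c)\le Q-1$, and this player holds $c$. Choose $j\in\{0,\dots,p-1\}$ with $y\equiv Nx+j\pmod p$. The computation that gives (8) is valid for every $j$, so
$$Qj\equiv p-1-\delta_{\ell-1}-N\,a(u,c)\pmod{pQ}.$$
The right side is at most $p$, and at least $p-1-(N-1)-N(Q-1)=Q-1$. Both sides thus lie in $[0,pQ)$ and are equal. It follows that $0<Qj<Q(N+1)$, that is, $1\le j\le N$. So $u$ is a driver of $w$, and $w$ is pushed. ∎

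### C. Length of the Runs

**Theorem 5.** *For every $1<\epsilon<2$ there are constants $J$ and $K$ with the following property. For all integers $N\ge2$ and $L\ge1$, there is a CSR game on an unweighted network with*
$$n\le K N^{2J+2}\epsilon^L,\qquad D\le K\epsilon^L,\qquad |O|\le n,$$
*and an initial profile from which every run of the ε-best response algorithm takes at least $N^L$ steps.*

*Proof.* We use the game constructed above, with initial profile $P(0)$.

By (6), $g_{\ell+1}+\frac1{\epsilon-1}\le\epsilon\big(g_\ell+\frac1{\epsilon-1}\big)$, so $g_\ell=\mathcal O(\epsilon^\ell)$. Level $\ell$ contributes $\mathcal O(p^2)$ links and spokes of length at most $g_\ell$, and each of their interior nodes contributes one leaf. Hence $n=\mathcal O(p^2\epsilon^L)=\mathcal O(N^{2J+2}\epsilon^L)$. Every node is within distance $2g_L$ of $z_0$, so $D=\mathcal O(\epsilon^L)$. The implied constants depend only on $\epsilon$. Every resource has a holder, so $|O|\le n$.

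By Lemma 4(a), a run visits only profiles $P(m)$ with $m$ admissible, and $m_\ell$ is the number of moves made so far at level $\ell$. Consider the vector $m$ at the end of the run, when no ε-move exists.

Lemma 4(b) with $\ell=L$ shows that $\delta_{L-1}\ge N$. Similarly, if $1\le\ell<L$ and $\delta_\ell\ge N$, then Lemma 4(b) shows that $\delta_{\ell-1}\ge N$. Thus $\delta_\ell\ge N$ for all $\ell$. This gives $m_1\ge N$ and $m_{\ell+1}\ge Nm_\ell$, and hence $m_L\ge N^L$. ∎

**Corollary 2.** *For each fixed $1<\epsilon<2$ there is a constant $D_0$ such that*
$$T_\epsilon(n,D)=n^{\Theta(\log D)}\qquad\text{for }D_0\le D\le\sqrt n .$$
*The lower bound holds under every rule, deterministic or randomized, for selecting players and breaking ties.*

*Proof.* The upper bound is Theorem 1. For the lower bound, apply Theorem 5 with $N=\lfloor n^{1/(4J+4)}\rfloor$ and $L=\lfloor\log_\epsilon(D/K)\rfloor$. If $D_0$ is large enough, then $N\ge2$ and $L\ge1$. The game has at most $\sqrt n\,D\le n$ players and diameter at most $D$, and $N^L=n^{\Omega(\log D)}$. ∎

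**Remark 2.** For $\epsilon<(1+\sqrt5)/2$ we may take $\lambda=(1+\sqrt5)/2$ and $J=1$. With $L$ fixed and $N\to\infty$, every run then takes $\Omega(n^{L/4})$ steps, where $L\ge\log_\epsilon D-\mathcal O(1)$. In this range, the leading term $\log_\epsilon D$ of the exponent in Theorem 1 is correct to within a factor of $4$.

## V. Conclusion

We have shown that the worst-case convergence time of the ε-best response algorithm has a threshold at $\epsilon=2$. For every fixed $\epsilon>2$ all runs have polynomial length, and for fixed $\epsilon>4$ their length is nearly linear. For every fixed $1<\epsilon<2$ there are games and initial allocations for which all runs have quasi-polynomial length.

Our arguments do not decide the case $\epsilon=2$. There the recursion (2) no longer reduces the scale, and no $\lambda$ is available for the construction. We also do not know whether the exponent in Theorem 2 is optimal for $2<\epsilon\le4$. Finally, Theorem 5 concerns sequences of selfish moves from a given allocation. It leaves open whether, for $\epsilon<2$, some other polynomial-time method can find a profile that admits no ε-move.
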